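# Boolean conjunctive query rewriting without auxiliary symbols for the guarded quantification fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Query rewriting compiles rules $\Sigma$ and a query $q$ into one formula that can be reused over many datasets. For the guarded, the loosely guarded and the clique-guarded fragments, Zheng and Schmidt compute a first-order sentence that a dataset entails exactly when the dataset and $\Sigma$ entail $q$. Their sentence uses the predicate symbols of $\Sigma$, fresh predicate symbols and equality. We ask whether the predicate symbols of the data suffice. For equality-free $\Sigma$ in these fragments and any union of Boolean conjunctive queries, we show that they do. Our rewriting is equality-free and has the prefix $\exists^*\forall^*\exists^*$. It is computable in polynomial time, apart from one conjunct that is needed only for datasets with no atom of arity at least two. The size of that conjunct is bounded in terms of the data signature and the number of constants. The prefix $\forall^*\exists^*\forall^*$ can force exponential size, while $\forall^*\exists^*$ rewritings and clique-guarded rewritings need not exist. The assumption on $\Sigma$ cannot be dropped: some linear Datalog query has no rewriting over its data signature.

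## 1 Introduction

To answer a *Boolean conjunctive query* (BCQ) $q$ over a dataset $D$ and rules $\Sigma$ is to decide whether $\Sigma\cup D\models q$. Typically $\Sigma$ and $q$ stay fixed while $D$ varies. The data is written in a *data signature* $S$, and $\Sigma$ supplies the rest of the vocabulary [7]. This paper addresses two problems:

- replacing $\Sigma$ and $q$ by one first-order sentence over $S$, and
- determining how simple that sentence can be.

We consider rules in the *guarded*, the *loosely guarded* and the *clique-guarded fragments* (GF, LGF and CGF) [2, 12], called the *guarded quantification fragments* in [17]. BCQ answering for them is 2ExpTime-complete [4, 5]. Classical rewriting asks for a first-order sentence to be *evaluated* in $D$, and such a sentence need not exist [6]. Zheng and Schmidt [17] therefore ask for a sentence $\Sigma_q$ to be *entailed* by $D$:
$$\Sigma\cup D\models q\quad\text{if and only if}\quad D\models\Sigma_q .$$
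They obtain $\Sigma_q$ by back-translating a saturation, and they note that it may contain new predicate symbols and equality. It also retains the predicate symbols of $\Sigma$. If those are allowed, existence is not an issue, since $\bigwedge\Sigma\to q$ satisfies the equivalence. Over $S$ alone, existence is a real question.

For example, let $S=\{E\}$. Let $\Sigma$ give one of three colours to each endpoint of an $E$-edge, and let $q$ ask for a monochromatic edge. Then $\Sigma\cup D\models q$ says that $D$ is not 3-colourable. There is no classical rewriting. Nor can the colours be removed by uniform interpolation, since the 3-colourable graphs are not finitely axiomatisable. Yet $D$ entails "there is a loop, or there are at least four elements" exactly when $D$ is not 3-colourable. We show that some sentence over $S$ always plays this role, even where no bound on the domain is available.

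| Rules | Form of $\Sigma_q$ over $S$ | Result |
|---|---|---|
| GF, LGF, CGF | $\exists^*\forall^*\exists^*$, no equality | always exists (Theorem 14) |
| GF | $\forall^*\exists^*\forall^*$ | may need exponential size (Theorem 16) |
| GF | $\forall^*\exists^*$ | may not exist (Theorem 17) |
| GF | Boolean combination of CGF sentences and BCQs | may not exist (Theorem 18) |
| linear Datalog | arbitrary | may not exist (Theorem 19) |

*Table 1. Rules are equality-free and queries are unions of BCQs. The negative results allow equality in $\Sigma_q$.*

Our contributions, summarised in Table 1, are:

- A rewriting over the data signature for all three fragments. On datasets with an atom of arity at least two, a part of it that is computable in polynomial time is already correct. The whole rewriting has polynomial size when $S$ and the number of constants are fixed.
- Unconditional lower bounds showing that the alternation $\exists\forall\exists$ is necessary for polynomial size, and that the rewriting cannot be kept guarded.
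- A query of polynomial-time data complexity with no rewriting. Thus the obstacle to rewriting is not computational hardness.

Section 2 states the problems. Section 3 arranges a model of the rules around the data, Section 4 encodes relations in data atoms, and Section 5 combines the two into the rewriting. Sections 6 and 7 prove the negative results. Section 8 covers related work and Section 9 concludes.

## 2 Basic notions and the rewriting problems of interest

### Basic notions

Formulas may contain constants but no other function symbols. The symbol $\models$ between formulas denotes entailment over all structures, with no unique name assumption. A *fact* of a structure is an expression $P(\bar e)$ that is true in it. A formula is *positive existential* if it is built from atoms, $\top$ and $\bot$ using $\land$, $\lor$ and $\exists$. A BCQ is an existentially closed conjunction of atoms.

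**Definition 1.** CGF is the closure of the equality-free atoms, $\top$ and $\bot$ under the Boolean connectives and the quantifications
$$\forall\bar z\,(\exists\bar x\,\mathbb G(\bar x,\bar y)\to F),\qquad \exists\bar z\,(\exists\bar x\,\mathbb G(\bar x,\bar y)\land F).$$
Here $\mathbb G$ is a conjunction of atoms with variables $\bar x\bar y$, and:

1. $\bar y$ contains $\bar z$ and the free variables of $F$;
2. no variable of $\bar x$ occurs in two atoms of $\mathbb G$;
3. each variable of $\bar z$ shares an atom of $\mathbb G$ with each variable of $\bar y$.

LGF is the case of empty $\bar x$. In GF, additionally, $\mathbb G$ is one atom.

### Rewriting over the data signature

A *data signature* $S$ is a finite set of predicate symbols, with arities written in unary. A *dataset* is a finite set of ground atoms over $S$. Throughout, $\Sigma$ is a finite set of sentences, $q$ is a union of BCQs, and $C$ is the set of constants in $\Sigma$ and $q$.

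**Definition 2.** An *$S$-rewriting* of $(\Sigma,q)$ is a first-order sentence $\Sigma_q$, possibly with equality, with predicate symbols in $S$ and constants in $C$, such that for every dataset $D$ we have $\Sigma\cup D\models q$ if and only if $D\models\Sigma_q$.

Equivalently, $\lnot\Sigma_q$ and $\Sigma\cup\{\lnot q\}$ are consistent with the same datasets. We mostly work with this form.

**Question 1.** *If $\Sigma$ is in GF, LGF or CGF, does $(\Sigma,q)$ have an $S$-rewriting for every $S$?*

**Question 2.** *How simple can an $S$-rewriting be, and does it exist for unguarded rules?*

The negative results use the following observation.

**Lemma 3.** *Let $C=\emptyset$ and let $\psi$ be the negation of an $S$-rewriting of $(\Sigma,q)$. Then every model of $\psi$ maps homomorphically to a model of $\Sigma\cup\{\lnot q\}$.*

*Proof.* Read the elements of the model as constants. Each finite set of its facts is consistent with $\psi$, hence with $\Sigma\cup\{\lnot q\}$. Now apply compactness. ∎

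## 3 From formulas to anchored models

In this section, we show that the rules have a model in which every fact can be placed next to the data.

### Clique rules

**Definition 4.** A *clique rule* is a sentence $\forall\bar x(\mathbb G\to F)$, where $F$ is positive existential and $\mathbb G$ is a possibly empty conjunction of atoms in which any two variables of $\bar x$, equal or not, share an atom.

The next lemma is standard formula renaming, as in [12] and the Trans process of [17].

**Lemma 5.** *From $\Sigma$ in CGF one can compute in polynomial time a set $\Sigma'$ of clique rules, with no new constants and with its new predicate symbols outside $S$ and $q$, such that $\Sigma'\models\Sigma$ and every model of $\Sigma$ expands to a model of $\Sigma'$.*

*Proof.* Put $\Sigma$ in negation normal form. For each subformula $F$, take a fresh atom $P_F$ on its free variables. Add $\top\to P_F$ for $F\in\Sigma$, and the universal closures of:

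- $P_F\to F$, if $F$ is an atom, $\top$ or $\bot$;
- $P_F\land A\to\bot$, if $F=\lnot A$;
- $P_F\to P_{F_1}\circ P_{F_2}$, if $F=F_1\circ F_2$ with $\circ\in\{\land,\lor\}$;
- $P_F\to\exists\bar z\bar x(\mathbb G\land P_{F_1})$, if $F=\exists\bar z(\exists\bar x\,\mathbb G\land F_1)$;
- $G_i\to P_i$ for $i\le k$, and $P_F\land P_1\land\dots\land P_k\to P_{F_1}$, if $F=\forall\bar z(\exists\bar x(G_1\land\dots\land G_k)\to F_1)$. Here $P_i$ is a fresh atom on the variables of $G_i$ outside $\bar x$.

In the last rule, two free variables of $F$ share $P_F$, and any other pair shares some $P_i$. Induction on $F$ shows that $\Sigma'$ entails $P_F\to F$. Conversely, interpret $P_F$ by $F$ and $P_i$ by $\exists\bar x\,G_i$. ∎

In Sections 3–5 we write $\Phi=\Sigma'\cup\{q\to\bot\}$.

### Anchored models

An atom, fact or predicate symbol is *wide* if its arity is at least two. A constant is *active* if it occurs in a wide atom of $D$. Two active constants, possibly equal, are *close* if some wide atom of $D$ contains both.

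**Definition 6.** Let $N$ be a model of $D$ in which the constants of $D$ and $C$ have distinct values, and identify them with their values. Then $N$ is *anchored* if there is a map $\rho$ from its elements and facts to the active constants such that

1. $\rho$ fixes the active constants, and
2. $\rho(f)$ and $\rho(e)$ are close whenever $e\notin C$ is an argument of a fact $f$.

**Lemma 7.** *If $D$ contains a wide atom and $D\cup\Phi$ has a (finite) model, then $D\cup\Phi$ has a (finite) anchored model.*

*Proof.* Let $N_0$ be a model. As $\Phi$ is equality-free, we can duplicate elements so that the constants have distinct values.

A *clique* is a possibly empty set of constants of $D$ outside $C$, any two of which share an atom of $D$. For each clique $K$, take a copy $N_K$ of $N_0$ in which the elements of $K\cup C$ are kept and all others are fresh. Let $N$ be the union of the copies. The natural map $\pi\colon N\to N_0$ is a homomorphism, so $N\models\lnot q$. The constants outside $C$ in an atom of $D$ form a clique, so $N\models D$.

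Suppose any two members of a set $Y\subseteq N$ lie in a common copy. Then $Y$ lies in one copy. Indeed, if $Y$ contains a fresh element of $N_K$, then $Y\subseteq N_K$. Otherwise $Y\setminus C$ is a clique.

Now let $\bar b$ satisfy the body of a clique rule $\forall\bar x(\mathbb G\to F)$ of $\Sigma'$ in $N$. By the previous paragraph, $\bar b$ lies in some $N_K$. We have $N_0\models F(\pi\bar b)$. The inverse of $\pi$ on $N_K$ is a homomorphism from $N_0$ to $N$ that fixes $C$, so $N\models F(\bar b)$. Hence $N\models\Phi$.

For each clique $K$ choose an active constant $a_K$, inside $K$ if possible. Every active member of $K$ is then close to $a_K$. An element that is neither active nor in $C$ lies in exactly one copy $N_K$, and we map it to $a_K$. Map the active constants to themselves and the remaining members of $C$ arbitrarily. Map each fact to $a_K$ for some copy $N_K$ containing it. This map satisfies Definition 6. ∎

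## 4 Encoding relations in data atoms

In this section, we store arbitrary relations between nearby elements by adding facts over $S$ to $D$. All added facts fold back onto $D$, so they cannot change the answer to the query.

Assume that $S$ has a wide symbol, and let $r$ be its largest arity. The input of the encoding consists of:

- a dataset $D$;
- a set $X$ made up of the active constants and some new elements;
- a map $\rho$ from $X$ to the active constants that fixes each of them;
- relations $Z_1,\dots,Z_n\subseteq X^2$ such that $\rho(x)$ and $\rho(y)$ are close for all $(x,y)\in Z_i$.

Let $Z_0$ be the identity on $X$. Fix distinct integers $\mathsf{src},\mathsf{tgt},\mathsf{arg}_1,\dots,\mathsf{arg}_r,\mathsf{rel}_0,\dots,\mathsf{rel}_n$ between $3$ and $r+n+5$. We call them *colours*.

### The Enc procedure

Let $R\in S$ be wide, let $s$ be an argument position of $R$, and let $j$ be a colour. If $s=1$, put $\ell=2j$ and let $s_0,\dots,s_\ell$ be $1,2,1,\dots,2,1$. If $s\ne1$, put $\ell=2j+1$ and let $s_0,\dots,s_\ell$ be $1,s,\dots,1,s$.

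An *$(R,s,j)$-thread* from $u$ to $v$ consists of $R$-facts $\beta_1,\dots,\beta_\ell$. The fact $\beta_t$ has $e_{t-1}$ at position $s_{t-1}$ and $e_t$ at position $s_t$, where $e_0=u$ and $e_\ell=v$. The *joints* $e_1,\dots,e_{\ell-1}$ and the *fillers* in the remaining positions are new and pairwise distinct. The length $\ell$ is at least $6$ and determines the colour.

The **Enc** procedure starts from the structure whose facts are the atoms of $D$, and whose elements are those of $X$ and the constants of $D$ and $C$. For each $i\ge0$ and each $(x,y)\in Z_i$, it performs the following steps twice.

1. Choose a wide atom $\alpha=R(a_1,\dots,a_k)$ of $D$ and positions $p,p'$ with $a_p=\rho(x)$ and $a_{p'}=\rho(y)$.
2. Add a new *centre* $w$ and an $(R,1,\mathsf{rel}_i)$-thread from $w$ to $w$.
3. Add an $(R,p,\mathsf{src})$-thread from $w$ to $x$ and an $(R,p',\mathsf{tgt})$-thread from $w$ to $y$.
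4. For each $s\le k$, add an $(R,s,\mathsf{arg}_s)$-thread from $w$ to $a_s$.
5. Each new element has the same position $s$ in all its facts. Extend $\rho$ by mapping it to $a_s$.

Then $\rho$ maps every fact added in these steps to $\alpha$. Let $M$ be the resulting structure, and let $M^+$ be the set of elements in its wide facts. Every element of $M^+$ lies on a thread.

The *degree* of an element is the number of wide facts containing it. Fillers have degree $1$ and joints have degree $2$. Centres have degree at least $3$, and so do the members of $X$, because of $Z_0$.

### Decoding formulas

We first allow inequalities. Let $\mathrm{big}(x)$ be the existential formula saying that $x$ occurs in three different wide facts. Let $\theta_{R,s,j}(u,v,\bar e)$ be the conjunction of:

- the atoms of an $(R,s,j)$-thread from $u$ to $v$, with variables $\bar e$ for its joints and fillers;
- inequalities between all pairs of different variables other than the pair $u,v$;
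- $\mathrm{big}(u)$, $\mathrm{big}(v)$, and $\lnot\mathrm{big}(e_t)$ for each joint variable $e_t$.

**Lemma 8.** *Every $(R,s,j)$-thread of $M$ satisfies $\theta_{R,s,j}$. Every solution of $\theta_{R,s,j}$ in $M$ lists, forwards or backwards, the facts of one thread of colour $j$ with ends $u$ and $v$.*

*Proof.* The first claim follows from the degrees. In a solution, consecutive atoms denote different facts, because $e_{t-1}\ne e_{t+1}$ stand at the same position. So for $0<t<\ell$ the value of $e_t$ has degree exactly $2$. It is therefore a joint, and the two atoms denote its two facts. These joints are distinct, so the solution runs along one thread without turning back. Its first and last facts contain elements of degree at least $3$, so they are the end facts of that thread. The thread thus has length $\ell$ and colour $j$. ∎

Define
$$T_j(u,v)=\bigvee_{R,s}\exists\bar e\,\theta_{R,s,j}(u,v,\bar e),\qquad \mathrm{cen}(w)=\bigvee_{i\ge 0} T_{\mathsf{rel}_i}(w,w).$$
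Let $\mathrm{In}_p(w,x)$ be the disjunction of all formulas obtained as follows. Take some $\theta_{R,s,j}(w,v,\bar e)$, rename to $x$ one of the variables $v,\bar e$ that stands at position $p$, and quantify the others existentially. Put
$$\delta_i(x,y)=\exists w\,\bigl(T_{\mathsf{rel}_i}(w,w)\land T_{\mathsf{src}}(w,x)\land T_{\mathsf{tgt}}(w,y)\bigr),$$
$$\gamma(x,y)=\bigl(\mathrm{cen}(x)\land T_{\mathsf{arg}_1}(x,y)\bigr)\lor\exists w\Bigl(\mathrm{cen}(w)\land\bigvee_{p\le r}\bigl(\mathrm{In}_p(w,x)\land T_{\mathsf{arg}_p}(w,y)\bigr)\Bigr).$$

To remove inequalities, let $x\mathrel{\#}y$ be the disjunction, over all wide $R\in S$ and all positions, of
$$\exists\bar u\bar v\,\bigl(R(\bar u,x,\bar v)\leftrightarrow\lnot R(\bar u,y,\bar v)\bigr).$$

**Lemma 9.** *For $x,y\in M^+$, we have $M\models x\mathrel{\#}y$ if and only if $x\ne y$.*

*Proof.* Clearly $x\mathrel{\#}y$ implies $x\neq y$. Suppose that $x\ne y$ and $x\mathrel{\#}y$ fails. Some thread fact contains $x$ and a joint $e_t\ne x$. Replacing $x$ by $y$ in it gives another fact, which must be the second fact at $e_t$. These two facts share only $e_t$. So they are binary, and $\{x,y\}=\{e_{t-1},e_{t+1}\}$. As $\ell\ge6$, one of $e_{t-2},e_{t+2}$ is a joint, and it shares a fact with exactly one of $x,y$. This gives $x\mathrel{\#}y$, a contradiction. ∎

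From now on, every inequality in $\delta_i$ and $\gamma$ is replaced by $\#$. The main result of this section follows.

**Theorem 10.** *The formulas $\delta_1,\dots,\delta_n$ and $\gamma$ depend only on $S$ and $n$. They can be written as equality-free $\exists^*\forall^*$ formulas in time polynomial in the size of $S$ and in $n$. In $M$, the formula $\delta_i$ defines $Z_i$, and $\gamma$ defines the graph of $\rho$ on $M^+$. The map $\rho$ sends every wide fact of $M$ to an atom of $D$.*

*Proof.* Inequalities were applied only to arguments of wide atoms. By Lemma 9, the replacement does not change the meaning of the formulas in $M$.

By Lemma 8, $T_{\mathsf{rel}_i}(w,w)$ holds exactly for the centres created for $Z_i$. The threads with an end at a centre are those created with it. Hence $\delta_i$ defines $Z_i$. An element at position $p$ of a fact in one of these threads is mapped by $\rho$ to $a_p$, which is the far end of the thread of colour $\mathsf{arg}_p$. Hence $\gamma$ defines $\rho$. The last claim holds by construction.

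Each $\theta_{R,s,j}$ is a conjunction of existential and universal formulas of polynomial size. The formulas $\delta_i$ and $\gamma$ are built from polynomially many of these using $\land$, $\lor$ and $\exists$. ∎

## 5 Rewriting BCQs over the data signature

We now answer Question 1. The negated rewriting will say that the structure encodes a model of $\Phi$ and maps into the model it encodes. The encoding facts must themselves be mapped, which is the purpose of $\gamma$.

### Datasets with a wide atom

Let $N$ be an anchored model of $D\cup\Phi$. Let $X$ consist of the active constants, a new element $[e]$ for each element $e$ of $N$, and a new element $[f]$ for each fact $f$ of $N$. Put $\rho([e])=\rho(e)$ and $\rho([f])=\rho(f)$. We encode the following relations, where $c\in C$ and $P$ ranges over the predicate symbols of $\Phi$ and $S$.

- $\mathrm{Elem}$ is the set of all $[e]$, and $\mathrm{Is}_c=\{[c]\}$.
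- $\mathrm{Fact}_P$ is the set of all $[f]$ such that $f$ has predicate symbol $P$.
- $\mathrm{Con}_{i,c}$ is the set of all $[f]$ such that the $i$-th argument of $f$ is $c$.
- $\mathrm{Arg}_i$ is the set of all $([f],[e])$ such that $e\notin C$ is the $i$-th argument of $f$.
- $\mathrm{Name}$ is the set of all $(d,[d])$ with $d$ active.

Unary relations are encoded as sets of pairs $(x,x)$. By Definition 6, this is a valid input for **Enc**. The list of relation names has polynomial length and does not depend on $D$ or $N$. Below, each name abbreviates the corresponding formula $\delta_i$. Put
$$\hat P(x_1,\dots,x_k)=\exists w\Bigl(\mathrm{Fact}_P(w)\land\bigwedge_{i\le k}\Bigl(\mathrm{Arg}_i(w,x_i)\lor\bigvee_{c\in C}\bigl(\mathrm{Con}_{i,c}(w)\land\mathrm{Is}_c(x_i)\bigr)\Bigr)\Bigr),$$
$$H(x,y)=\exists z\,\bigl(\gamma(x,z)\land\mathrm{Name}(z,y)\bigr).$$

For $F\in\Phi$, obtain $\hat F$ by relativising the quantifiers to $\mathrm{Elem}$, replacing each $P$ by $\hat P$, and replacing each constant $c$ by a variable $y_c$. Let $\psi_1$ be the conjunction of the universal closures of the following formulas, where $c$ ranges over $C$ and $A$ over the unary symbols of $S$.

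1. $\exists y\,\mathrm{Elem}(y)$ and $\exists y(\mathrm{Elem}(y)\land\mathrm{Is}_c(y))$.
2. $\bigl(\bigwedge_c\mathrm{Is}_c(y_c)\bigr)\to\hat F$, for $F\in\Phi$.
3. $R(\bar x)\to\exists y(\mathrm{Elem}(y)\land H(x_i,y))$, for wide $R\in S$ and each position $i$.
4. $R(\bar x)\land\bigwedge_iH(x_i,y_i)\to\hat R(\bar y)$, for all $R\in S$.
5. $\mathrm{Is}_c(y)\land H(c,y')\to H(c,y)$ and $\mathrm{Is}_c(y)\land A(c)\to\hat A(y)$.
6. $\exists y\bigl(\mathrm{Elem}(y)\land\bigwedge_A(A(x)\to\hat A(y))\bigr)$.

If $S$ has no wide symbol, put $\psi_1=\bot$.

Each conjunct can be written as $\forall\bar x(F_1\to F_2)$ with $F_1$ and $F_2$ in $\exists^*\forall^*$. For item 2, this holds because both sides of each implication in $\Phi$ are positive existential. So a $\forall^*\exists^*\forall^*$ form of $\psi_1$ is computable in polynomial time.

**Lemma 11.** *If $D\cup\{\psi_1\}$ has a (finite) model, then so does $D\cup\Phi$.*

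*Proof.* Let $M$ be any such model. Define $N$ on the elements satisfying $\mathrm{Elem}$, interpreting $P$ by $\hat P$ and each $c\in C$ by a witness of item 1. By item 2, $N\models\Phi$.

It remains to interpret the other constants $d$ of $D$. If $d$ is active, use item 3 to choose $d^N$ with $H(d^M,d^N)$. Otherwise, choose a witness of item 6 for $x=d^M$. For active $c\in C$, items 3 and 5 give $H(c^M,c^N)$.

By item 4, $N$ satisfies every atom of $D$ whose constants are all active. The remaining atoms are unary atoms on inactive constants, and they hold by items 5 and 6. ∎

**Lemma 12.** *If $D$ contains a wide atom and $D\cup\Phi$ has a (finite) model, then so does $D\cup\{\psi_1\}$.*

*Proof.* Take an anchored model $N$ by Lemma 7, and let $M$ be the output of **Enc** on the relations above. Then $M\models D$, and $M$ is finite if $N$ is.

By Theorem 10, the formulas $\mathrm{Elem}$, $\mathrm{Is}_c$ and $\hat P$ define a copy of $N$. This gives items 1 and 2. Moreover, $H$ is the graph of $x\mapsto[\rho(x)]$ on $M^+$. This gives item 3 and the first part of item 5, since the constants in $M^+$ are active.

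The map $\rho$ sends wide facts to atoms of $D$, the other facts of $M$ are atoms of $D$, and $N\models D$. This gives item 4 and the rest of item 5. For item 6, take $y=[x]$ if $x$ is a constant of $D$. No other element occurs in a unary fact. ∎

### Datasets without a wide atom

Call a dataset *small* if it has no wide atom and no two of its constants outside $C$ carry the same set of unary symbols. Up to renaming those constants, the number and the sizes of small datasets are bounded in terms of $S$ and $|C|$. Every dataset without a wide atom has homomorphisms fixing $C$ to and from a small one.

For small $D'$, let $q_{D'}$ be the BCQ obtained by existentially quantifying its constants outside $C$. Let $q_0$ be the union of

- the BCQs $\exists\bar x\,R(\bar x)$ for wide $R\in S$, and
- the BCQs $q_{D'}$ for small $D'$ inconsistent with $\Phi$.

It is computable, since BCQ answering for CGF is decidable [4].

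**Lemma 13.** *A dataset $D$ is consistent with $\lnot q_0$ if and only if it has no wide atom and is consistent with $\Phi$.*

*Proof.* If $D$ has a wide atom, then $D\models q_0$. If it has none and is inconsistent with $\Phi$, then so is an equivalent small $D'$, and $D\models q_{D'}$.

In the remaining case, take a structure in which the constants are distinct and the only facts are the atoms of $D$. A match of $q_{D'}$ in it is a homomorphism from $D'$ to $D$ fixing $C$, which makes $D'$ consistent with $\Phi$. So this structure satisfies $\lnot q_0$. ∎

This brings us to the main theorem.

**Theorem 14.** *Let $\Sigma$ be a finite set of equality-free sentences in GF, LGF or CGF, let $q$ be a union of BCQs, and let $S$ be a data signature. Then $\lnot\psi_1\land q_0$ is an equality-free $S$-rewriting of $(\Sigma,q)$, and it can be written with the prefix $\exists^*\forall^*\exists^*$. Moreover:*

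1. *$\lnot\psi_1$ is computable from $\Sigma$, $q$ and $S$ in polynomial time.*
2. *If $D$ contains a wide atom, then $\Sigma\cup D\models q$ if and only if $D\models\lnot\psi_1$. This also holds when both entailments are restricted to finite structures.*
3. *$q_0$ is a computable union of BCQs whose size is bounded in terms of $S$ and $|C|$.*

*Proof.* By Lemma 5 and Lemmas 11–13, $\psi_1\lor\lnot q_0$ is consistent with the same datasets as $\Sigma\cup\{\lnot q\}$. Lemmas 5, 11 and 12 give item 2. The other claims were established with the constructions. ∎

Polynomial time cannot be achieved for all datasets. For $S=\emptyset$, an equality-free rewriting contains no atoms, and evaluating it decides the 2ExpTime-hard problem $\Sigma\models q$.

## 6 Limits on the form of the rewriting

In this section, we address the first half of Question 2. All data signatures are binary, $C=\emptyset$, and rewritings may use equality.

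Let $q_S$ be the union of the BCQs over $S$ that describe a loop, two different facts on the same pair of elements, or a triangle, with any predicate symbols and directions. A structure is *sparse* if it falsifies $q_S$. Two elements are *adjacent* if a fact joins them.

### Quantifier prefixes

Let $S=\{E,L\}$. Read unary symbols $B_0,\dots,B_{n-1}$ as the bits of a number $\lambda(x)\in[0,2^n)$. Let $\Sigma_n$ consist of
$$\forall xy\,\bigl(E(x,y)\to\lambda(y)=\lambda(x)+1\bigr),\qquad\forall xy\,\bigl(L(x,y)\to\lambda(y)=\lambda(x)\bigr).$$
The conclusions abbreviate Boolean combinations of $O(n^2)$ atoms, and there is no wrap-around. Thus $\Sigma_n$ is in GF.

A *levelled graph* is a sparse structure with a map $\lambda$ to $\mathbb Z$ that $E$ raises by one and $L$ preserves. It is *bounded* if its levels lie in $[0,2^n)$. Let $\psi$ be the negation of an $S$-rewriting of $(\Sigma_n,q_S)$. By Lemma 3, every model of $\psi$ can be made a bounded levelled graph.

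**Lemma 15.** *Every finite bounded levelled graph $A$ is an induced substructure, with the same levels, of some model of $\psi$.*

*Proof.* Extend $A$ by the following, using new elements each time:

- through each element, a directed $E$-path from level $0$ to level $2^n-1$;
- between any two distinct elements on one level, an $L$-path of length three;
- for any two distinct non-adjacent elements on equal or consecutive levels, a common neighbour on the lower of their levels.

The result is a bounded levelled graph, so its facts hold in some model $M$ of $\psi$. The $E$-paths force the resulting map $A\to M$ to preserve levels. Identifying two elements, or adding a fact between elements of $A$, would produce a match of $q_S$. So the map is an embedding. ∎

**Theorem 16.** *Every prenex $S$-rewriting of $(\Sigma_n,q_S)$ with prefix $\forall^*\exists^*\forall^*$ has more than $2^{n/3}-2$ variables.*

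*Proof.* Let $\psi=\exists\bar z\forall\bar x\exists\bar y\,\varphi$ have $v$ variables, and suppose $(v+2)^3\le2^n$. Apply Lemma 15 to the disjoint union of all bounded levelled graphs with at most $v$ elements. This gives a model $M$ of $\psi$, with witnesses $\bar c$ for $\bar z$.

Let $G$ be a countable levelled graph with the following extension property: every finite levelled graph that extends a finite induced substructure of $G$ embeds into $G$ over that substructure, preserving levels. It is the union of a chain in which the required extensions are added one at a time with no further facts. Such additions preserve sparseness. Since $G$ has arbitrarily long directed $E$-paths, the disjoint union $M\sqcup G$ is not a model of $\psi$. We derive a contradiction by showing that it satisfies $\forall\bar x\exists\bar y\,\varphi(\bar c,\bar x,\bar y)$.

Take values for $\bar x$, split into $\bar a_M$ in $M$ and $\bar a_G$ in $G$. The elements $\bar c\,\bar a_M$ occupy at most $v$ levels, so they avoid an interval of $(v+2)^2$ levels in $[0,2^n)$.

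Sort $\bar a_G$ by level, and cut it into *blocks* wherever successive levels differ by more than $v$. Shift the blocks so that the gaps between them are exactly $v+1$. They then span at most $v^2$ levels, and we place them in the middle of the free interval. No fact joins different blocks, so the result is a bounded levelled graph. Hence $M$ contains an induced copy $\bar b$ of it, more than $v$ levels away from $\bar c\,\bar a_M$.

Choose witnesses $\bar e$ for $\bar y$ in $M$, with $\bar b$ in place of $\bar a_G$. Let $W$ be the substructure induced by $\bar c\,\bar a_M\,\bar b\,\bar e$. It has at most $v$ elements, so levels within a connected component differ by less than $v$. A component that meets $\bar b$ therefore meets only one block and avoids $\bar c\,\bar a_M$.

On each such component, undo the shift of its block. By the extension property, the union of these components embeds into $G$ with $\bar b\mapsto\bar a_G$. Leave the other components in $M$. This embeds $W$ into $M\sqcup G$, and the image of $\bar e$ gives the required witnesses. ∎

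Theorem 14 gives $(\Sigma_n,q_S)$ a rewriting of polynomial size. Every prefix without the subsequence $\exists\forall\exists$ belongs to $\forall^*\exists^*\forall^*$, so that alternation is necessary for polynomial size.

**Theorem 17.** *$(\Sigma_2,q_S)$ has no $S$-rewriting with prefix $\forall^*\exists^*$.*

*Proof.* Let $\psi=\exists\bar z\forall\bar x\,\varphi$ have at most $v$ variables, where $v\ge2$. Let $O$ be an $E$-cycle of length $2v+1$ whose edges alternate in direction except at one vertex. It has odd length, so it cannot be levelled. Deleting any vertex leaves a path that can be levelled within $\{0,1,2\}$. Let $P$ be the disjoint union of these paths.

Triangle-free graphs have unbounded chromatic number [16]. Take a finite one, $\Gamma$, with chromatic number above $2v|P|$, and orient it. Form the Cartesian product of $P$ and $\Gamma$, with $E$-edges and levels from $P$ and $L$-edges from $\Gamma$. It is a bounded levelled graph. By Lemma 15, it embeds into a model $M$ of $\psi$. Let $\bar c$ be witnesses for $\bar z$.

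Suppose that for every $g\in\Gamma$, some $(p,g)$ is equal or adjacent to some $c_i$. Colour $g$ by $p$, by $i$ and by which of the two cases holds. Since $M$ has no triangle, this colouring is proper, and it uses at most $2v|P|$ colours. This is impossible. So some copy $P\times\{g\}$ contains no element equal or adjacent to a member of $\bar c$.

Let $M'$ be the disjoint union of $O$ and the substructure induced by $\bar c$. Any values for $\bar x$ in $M'$ miss a vertex of $O$. They therefore lie in a substructure that embeds into $M$ over $\bar c$. Hence $M'\models\psi$, although $M'$ cannot be levelled. ∎

### Guarded rewritings

Zheng and Schmidt [17] close by asking whether their saturations can be translated back into BCQs and guarded quantification formulas with equality. Over the data signature, no rewriting of that kind is possible in general.

Let $S=\{E,E_1,E_2,L\}$. Let $\Sigma$ consist of the universal closures of
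$$E(x,y)\to P_1(x,y)\lor P_2(x,y),\qquad E_1(x,y)\to P_1(x,y),\qquad E_2(x,y)\to P_2(x,y),$$
and let
$$q=q_S\lor\exists xyx'y'\,\bigl(P_1(x,y)\land L(x,x')\land L(y,y')\land P_2(x',y')\bigr).$$

**Theorem 18.** *No $S$-rewriting of this $(\Sigma,q)$ is a Boolean combination of BCQs and CGF sentences, even if the CGF sentences may use equality.*

*Proof.* For elements of sparse structures, let $a\sim_0b$ always hold. Let $a\sim_{j+1}b$ hold if every fact at $a$ is matched by a fact at $b$ with the same symbol and direction and a $\sim_j$-equivalent other end, and vice versa.

Two sparse structures that realise the same $\sim_k$-classes agree on all CGF sentences with equality that nest fewer than $k$ guarded quantifiers. To see this, note that when a sentence is evaluated, the free variables of each subformula take pairwise equal or adjacent values. These values comprise at most two elements, joined by one fact. By induction on $j<k$, two such tuples with the same atomic type and $\sim_{j+1}$-equivalent entries agree on formulas of nesting depth at most $j$. Indeed, a quantifier keeps some old elements and adds at most one neighbour, or it starts afresh. Its guard is determined by the atomic type and the $\sim_1$-classes.

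Let $\psi$ be the negation of a rewriting of the stated form. Choose $k\ge2$ above its quantifier rank. For large $m$, form a dataset with directed $L$-paths $u_{i,0},\dots,u_{i,k}$ and $v_{j,0},\dots,v_{j,k}$ for $i,j\le m$. Join $u_{i,t}$ to $v_{j,t}$ by

- $E_1$, if $t=0$ and $i<j$;
- $E_2$, if $t=k$ and $i\ge j$;
- $E$, otherwise.

The dataset is sparse. Putting $P_1$ on these pairs for $i<j$, and $P_2$ on the others, shows that it is consistent with $\Sigma\cup\{\lnot q\}$. So it holds in a model $M$ of $\psi$, which is sparse by Lemma 3. If $m$ is large enough, there are $i<i'$ such that for every $t$ the elements $u_{i,t}$ and $u_{i',t}$ satisfy the same first-order formulas of rank at most $k$ in $M$. In particular, $u_{i,t}\sim_ku_{i',t}$.

Take a ladder with directed $L$-paths $u_0,\dots,u_k$ and $v_0,\dots,v_k$. Its first rung is $E_1(u_0,v_0)$, its last rung is $E_2(u_k,v_k)$, and its other rungs are $E(u_t,v_t)$. Attach a separate copy of $M$ at each vertex, identifying $u_t$ with $u_{i,t}$ and $v_t$ with $v_{i',t}$. The result $M'$ is sparse. The ladder and $\Sigma$ entail $q$, so $M'\not\models\psi$ by Lemma 3. The natural map $\pi\colon M'\to M$ is onto and preserves every fact except the last rung.

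*CGF sentences.* We show $x\sim_j\pi(x)$ for $j\le k$ by induction. Facts at $\pi(x)$ lift to the copy containing $x$. Facts at $x$ project by $\pi$, except for the last rung. At $v_k$, that rung is matched by $E_2(u_{i',k},v_{i',k})$. At $u_k$, it is matched by the fact at $u_{i,k}$ that corresponds to this one under $u_{i,k}\sim_ku_{i',k}$. So $M$ and $M'$ agree on the CGF sentences in $\psi$.

*BCQs.* A BCQ true in $M$ is true in $M'$. Conversely, take a match in $M'$ of a connected BCQ with at most $k$ variables. It cannot use both end rungs. If it avoids the last rung, apply $\pi$. If it avoids the first, send $u_t$ to $u_{i',t}$ and apply $\pi$ on the copies at the $v_t$. The part of the match in the copy at $u_t$ expresses a property of $u_{i,t}$ of rank at most $k$, which $u_{i',t}$ shares. So we again obtain a match in $M$. Disconnected BCQs are treated componentwise.

Thus $M'\models\psi$, a contradiction. ∎

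## 7 Unguarded rules

In this section, we complete the answer to Question 2. Let $S=\{E,A,B,U\}$, with $E$ binary and the other symbols unary. Let $\Sigma$ be the linear Datalog program
$$\begin{aligned}
A(x)&\to P(x,x),\\
P(x,y)\land E(x,x')\land E(y,y')&\to P(x',y'),\\
P(x,y)\land E(x',x)\land E(y',y)&\to P(x',y'),\\
U(x)\land E(x,y)&\to T(x,y),\\
T(x,y)\land U(y)\land E(y,z)&\to T(x,z),
\end{aligned}$$
and let
$$q=\exists xy\,\bigl(P(x,y)\land A(x)\land B(y)\bigr)\lor\exists x\,T(x,x).$$
The rules for $T$ detect directed cycles inside $U$. The rules for $P$ prevent a model from adding shortcuts across a long marked cycle.

**Theorem 19.** *This $(\Sigma,q)$ has no $S$-rewriting, even with equality.*

*Proof.* Suppose $\psi$ is the negation of an $S$-rewriting and has quantifier rank at most $k$, where $k\ge1$. Put $n=4^k$.

*A model with an automorphism.* Let $D_m$ consist of:

- a directed $E$-cycle $c_0,\dots,c_{n-1}$, with $A(c_0)$ and with $B(c_i)$ for $i\ne0$;
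- $U(d_j)$ and $E(c_{(j-1)\bmod n},d_j)$ for $0\le j\le mn$;
- $E(d_j,d_{j'})$ whenever $j<j'$ and $j'\equiv j+1\pmod n$.

Let $P$ relate the constants whose indices are congruent modulo $n$, and let $T$ relate $d_j$ to $d_{j'}$ for $j<j'$. This shows that $D_m$ is consistent with $\Sigma\cup\{\lnot q\}$, hence with $\psi$.

For $i<i'\le m$, the sequence $d_{in},d_{in+1},\dots,d_{in+n-1},d_{i'n}$ is a directed path inside $U$. Given finitely many formulas with parameters $\bar c$ and a large enough $m$, two of the $d_{in}$ agree on them in any model of $D_m$. By compactness, $\psi$ has a model $M$ that contains the marked cycle $\bar c$ and a directed path $b_0,\dots,b_n$ inside $U$, where $E(c_{n-1},b_0)$ holds and $b_0,b_n$ have the same type over $\bar c$.

Finite tuples of the same type are related by an automorphism of some elementary extension [14]. So we may assume that $M$ has an automorphism $g$ fixing $\bar c$ with $g(b_0)=b_n$.

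*Levels.* By Lemma 3, the least interpretation of $P$ and $T$ over $M$ that satisfies $\Sigma$ falsifies $q$. Let $M_0$ be the connected component of $c_0$. The *net length* of a walk is its number of forward steps minus its number of backward steps.

A walk of net length $i$ from $c_0$ to $x$ yields $P(x,c_{i\bmod n})$. Since $q$ is false, every closed walk at $c_0$ has net length divisible by $n$. Net length therefore defines a level map $\lambda\colon M_0\to\mathbb Z_n$, which every edge raises by one. As $g$ fixes $c_0$, it preserves $M_0$ and $\lambda$. Also $\lambda(b_t)=t\bmod n$.

*Twisting.* Obtain $M'$ from $M$ by replacing every fact $E(x,y)$ of $M_0$ with $\lambda(y)=0$ by $E(x,g^{-1}(y))$. Then $b_0,\dots,b_{n-1}$ is a directed cycle inside $U$ in $M'$. So $M'\not\models\psi$ by Lemma 3.

For every arc of fewer than $n$ consecutive levels, the substructures of $M$ and $M'$ on that arc have a level-preserving isomorphism. If the arc does not pass from $n-1$ to $0$, use the identity. Otherwise use the identity up to level $n-1$ and $g^{-1}$ from level $0$ onwards.

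*The game.* We show that Duplicator wins the $k$-round Ehrenfeucht–Fraïssé game on $M$ and $M'$. She copies moves outside $M_0$. With $j$ rounds left, she maintains a level-preserving isomorphism that respects the pebbles, between the substructures on all levels within distance $4^j$ of a pebbled level.

If Spoiler plays within distance $3\cdot4^{j-1}$ of a pebbled level, she answers by this isomorphism and restricts it. Otherwise, consider the arc of radius $4^{j-1}$ around the new level. It has fewer than $n$ levels, and it neither meets nor is adjacent to the arcs of that radius around the pebbled levels. She restricts her isomorphism to the latter arcs, adds an isomorphism on the new arc, and answers by it.

Hence $M$ and $M'$ agree on $\psi$, a contradiction. ∎

## 8 Related work

### BCQ rewriting

The closest work is that of Zheng and Schmidt [17], from whom we take the notion of rewriting by entailment. Theorem 14 removes equality and every predicate symbol outside the data signature, and it gives a size bound. Their rewriting records the inferences of a saturation, which ours does not.

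Other general rewritings for guarded rules target Datalog [3] or disjunctive Datalog [7]. Polynomial rewritings into Datalog variants are known for description logics and restricted queries [1]. All of these use auxiliary predicates. Classical first-order rewritings use none, but exist only for some queries [3, 6]. We know of no earlier study of rewriting by entailment over the data signature.

### Eliminating symbols

Uniform interpolation preserves all consequences in a given language over the remaining signature; see, for example, [15]. We preserve only consistency with datasets, and this weaker requirement is what makes elimination always possible. Craig and Vaught [10], following Kleene, obtain finite axiomatisations by *adding* predicates.

Bodirsky, Feller, Knäuer and Rudolph [8] study the structures that receive a homomorphism from a model of a sentence. Our datasets are the structures that map *to* a model. The extensional ESO of Bodirsky and Guzmán-Pro [9] asks whether a first-order sentence can be satisfied by enlarging relations on the given domain. Our encoding depends on adding elements.

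### Proof techniques

Several ingredients are classical. Gluing copies of a model along guarded sets is standard for guarded logics. The threads adapt the usual coding of structures in graphs [14]. The additional requirements here are that the code folds onto the data and that the folding is itself definable. The graph $G$ in Theorem 16 is a levelled version of Henson's graph [13], and Lemma 15 uses the familiar way of forcing non-edges and inequalities in triangle-free graphs. The twist in Theorem 19 is related to the edge-switching arguments for connectivity [11].

## 9 Conclusion and discussion

For equality-free rules in the guarded quantification fragments, rewriting by entailment needs no predicate symbols beyond those of the data. For a fixed data signature and number of constants, the prefix $\exists^*\forall^*\exists^*$ allows polynomial size, and no prefix avoiding that alternation does. For linear Datalog, a rewriting may not exist at all.

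These are results on expressiveness and size. The sentence $\psi_1$ simulates the rules inside the data signature, and we do not claim that it makes theorem proving faster.

Two questions remain. First, Theorem 16 excludes small rewritings with prefix $\exists^*\forall^*$, but we do not know whether large ones always exist. Second, the correctness of $\psi_1$ uses guardedness only to obtain anchored models. It would be interesting to know which logics with equality, counting or transitivity have a comparable property.
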